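# BOUNDARY MOTION HAS A SPEED LIMIT: SHARP AMPLIFICATION RATES FOR BALANCED ASSIGNMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a partition with prescribed cell masses, changing the quotas moves each interface by a voltage drop divided by a margin. We ask how large this ratio can be when an adversary places the prototypes. Split a convex body of diameter $D$ into $K$ cells of equal volume, and change every quota by a fraction at most $\eta$. The worst displacement per unit $\eta$ is $(\frac12+o(1))D$ on the line, $(\frac14+o(1))D\log K$ in the plane, and of order $\sqrt K$ in every dimension $d\ge3$. The same rates hold for whole cells in Hausdorff distance. The upper bound $2D\sqrt K$ holds for finite shifts and for every log-concave density on the body. It contains no margin, conductance or dimension, and it has versions for unbounded data and Sinkhorn assignments. The planar bound comes from a conservation law at the vertices of the diagram, and a chain of triangles attains its constant. From dimension three on, a relative change of $4/\sqrt K$ in the quotas can move an interface by a fixed distance, although its own two cells keep their quotas.

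## 1 INTRODUCTION

Balanced assignment gives each of $K$ prototypes a fixed share of the data. Anonymous (2026) describes the response of such a partition to a shift as an electrical one. A change $b$ of the quotas is a current on the adjacency graph of the cells, the dual potentials solve $L_B\dot w=b$, and the interface between cells $i$ and $j$ moves with velocity
$$V_{ij}=(\dot w_i-\dot w_j)/\gamma_{ij},$$
where $\gamma_{ij}$ is the margin. That paper shows that local data do not determine $V_{ij}$. It also reports a sweep in which the margin collapses while the response stays flat, and explains this for a current injected across the interface itself.

These findings suggest a question about the worst case. Margins and conductances can be arbitrarily small, and one moving interface can push the next. *If every quota changes by at most one per cent, how far can a boundary move, over all placements of the prototypes?* It is not obvious that any bound proportional to the shift exists. We show that one does, and determine its growth with $K$ in every dimension.

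**Assumptions and scope.** Costs are quadratic and the prototypes stay fixed during the shift. The general upper bound requires a log-concave density. The planar bound and the matching lower bounds concern the uniform density on a convex body. We assume nothing about the separation of the prototypes or the shapes of the cells, and adjacencies may change during the shift.

**Contributions.**

- **A margin-free speed limit.** Every new cell contains a slightly shrunken copy of the old one. This gives Lipschitz stability in Hausdorff distance, uniformly in the prototypes and the dimension (Theorem 4).
- **A logarithmic law in the plane, with its exact constant.** The amplification is asymptotic to $\frac14D\log K$ for every planar convex body (Theorem 6 and Proposition 8).
- **Saturation in dimension three.** The order $\sqrt K$ is attained for every $d\ge3$. Without log-concavity, order $K$ occurs already in the plane (Propositions 9 and 10).

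## 2 RELATED WORK

**Stability of cells.** Bansil & Kitagawa (2022, Corollary 1.11) prove, for small shifts, the Hausdorff estimate $d_{\rm H}^{\,d}\le CK^5\|m-m'\|$. Their constant depends on the masses and on the smallest margin, and their costs and densities are more general than ours. In our setting we replace the exponent $1/d$ by $1$, remove the margin, and find the optimal growth in $K$. The resistance certificate of Anonymous (2026) is first order and needs the circuit of the given partition. Our bounds hold for all partitions at once.

**Stability on average.** Delalande & Mérigot (2023), OpenAI (2026), Letrouit & Manole (2026) and Ruan (2026) bound potentials or maps in $L^2$ by a Wasserstein distance between the targets. The closest statement is Lemma 3.1 of Ruan (2026). For strongly log-concave data, it uses log-concavity of the cell masses to bound the mean-square velocity of the *barycentres* by the $\chi^2$ size of the shift. Kolesnikov (2004) has a related mean-square inequality for maps onto a Gaussian. These estimates do not control a single, possibly tiny, interface.

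**Tools we borrow.** Extrapolating two potentials and bounding the vanished cells by Brunn–Minkowski is an idea of Neilan & Zhang (2018, Proposition 4.1), who use it for a discrete Monge–Ampère Dirichlet problem. Theorem 4 adapts it. Here total mass is conserved, so the linear term cancels and a quadratic error remains. Limits of power diagrams with clustered prototypes appear in Akopyan & Karasev (2012) and Bourne et al. (2026). The test function in Theorem 6 is chosen in the spirit of Burkholder (1984). To our knowledge, the planar law and the two extremal constructions are new.

## 3 BALANCED PARTITIONS AND THEIR AMPLIFICATION

**Setup and notation.** Let $q$ be a probability density with closed convex support $\Omega\subset\mathbb R^d$ of diameter $D\le\infty$. Fix distinct prototypes $\mu_1,\dots,\mu_K$. For potentials $w\in\mathbb R^K$ put
$$F_{ij}(x,w)=\|x-\mu_i\|^2-\|x-\mu_j\|^2-w_i+w_j=\gamma_{ij}\big(\langle \nu_{ij},x\rangle-s_{ij}(w)\big).$$
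Here $\gamma_{ij}=2\|\mu_i-\mu_j\|$ is the margin, $\nu_{ij}$ is the unit vector along $\mu_j-\mu_i$, and the offset $s_{ij}$ is affine in $w$. The cells and their masses are
$$\mathcal C_k(w)=\{x\in\Omega:F_{kj}(x,w)\le0\ \ \forall j\},\qquad M_k(w)=\int_{\mathcal C_k(w)}q .$$
At Sinkhorn temperature $\varepsilon>0$ we use instead $M_k(w)=\int p_kq$, where $p_k=1/\sum_je^{F_{kj}/\varepsilon}$. The hard partition is the case $\varepsilon=0$, with $p_k=\mathbf 1_{\mathcal C_k}$, and is the default.

A shift replaces $w$ by $w'$. We write $m=M(w)$, $m'=M(w')$, $\mathcal C_k=\mathcal C_k(w)$ and $\mathcal C'_k=\mathcal C_k(w')$. The displacement of an interface is $\Delta_{ij}=s_{ij}(w')-s_{ij}(w)$. If $\mathcal C_i$ and $\mathcal C_j$ have a common point, comparing it with its nearest points in $\mathcal C_i'$ and $\mathcal C_j'$ gives
$$|\Delta_{ij}|\le\max\{d_{\rm H}(\mathcal C_i,\mathcal C_i'),\ d_{\rm H}(\mathcal C_j,\mathcal C_j')\}.\tag{1}$$

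**Lemma 1** (The mass map; known)**.**

*(a) If $\Omega$ is bounded, every positive probability vector equals $M(w)$ for some $w$. If $q$ is uniform, $M$ is a $C^1$ diffeomorphism from $\{w:\mathbf 1^\top w=0,\ \min_kM_k(w)>0\}$ onto the open simplex, and its Jacobian $L_B$ is the Laplacian of a connected graph.*

*(b) If $q$ is log-concave and $\varepsilon\ge0$, each $M_k$ is log-concave in $w$.*

Part (a) is from Aurenhammer et al. (1998) and Kitagawa et al. (2019). For (b), $p_kq$ is jointly log-concave in $(x,w)$, and marginals of log-concave functions are log-concave (Prékopa, 1973).

**Definition 2** (Amplification)**.** Let $q$ be uniform on a convex body $\Omega$ and let $m_k=1/K$. Let $\Lambda_K(\eta)$ be the supremum of $|\Delta_{ij}|$ over all prototypes, all $m'$ with $\max_k|Km_k'-1|\le\eta$, and all pairs of cells that share a facet both before and after the shift. The *amplification* is
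$$A_K(\Omega)=\limsup_{\eta\downarrow0}\Lambda_K(\eta)/\eta .$$

## 4 THE SPEED LIMIT

All proofs are in Appendix A.

**Theorem 3** (Three regimes)**.** *For every convex body $\Omega\subset\mathbb R^d$ of diameter $D$, as $K\to\infty$,*
$$\boxed{A_K(\Omega)=\begin{cases}(\tfrac12+o(1))\,D,& d=1,\\[2pt] (\tfrac14+o(1))\,D\log K,& d=2,\\[2pt] \Theta(\sqrt K),& d\ge3.\end{cases}}$$
*In every dimension $A_K(\Omega)\le2D\sqrt K$. The same statements hold with $\max_kd_{\rm H}(\mathcal C_k,\mathcal C_k')$ in place of $|\Delta_{ij}|$.*

### 4.1 LOG-CONCAVITY REMOVES THE MARGIN

Put $m_{\min}=\min_km_k$ and
$$\chi^2=\sum_k(m_k'-m_k)^2/m_k .$$
Let $D_{ij}$ be the length of an interval such that $\langle\nu_{ij},x\rangle$ falls on each side of it with $q$-probability at most $m_{\min}/8$. We can always take $D_{ij}\le D$. For a standard Gaussian we can take $D_{ij}=2\sqrt{2\log(8/m_{\min})}$.

**Theorem 4** (Margin-free speed limit)**.** *Let $q$ be log-concave, $\varepsilon\ge0$ and $m_{\min}>0$. Let $\delta\in(0,1]$ satisfy $\delta\ge2\chi/\sqrt{m_{\min}}$.*

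*(i) For all $i\ne j$,*
$$|\Delta_{ij}|\le\delta\Big(D_{ij}+\frac{2\varepsilon}{\gamma_{ij}}\log\frac4{m_{\min}}\Big).$$

*(ii) If $\varepsilon=0$, then for each $k$ there is $o_k\in\Omega$ with $(1-\delta)\,\mathcal C_k+\delta o_k\subset\mathcal C'_k$, and*
$$\boxed{d_{\rm H}(\mathcal C_k,\mathcal C_k')\le\delta D.}$$

The proof continues the change of potentials $1/\delta$ times as far and shows that no cell vanishes. Every interface is then still within the range of the data, so the actual shift moved it by at most a fraction $\delta$ of that range.

**Corollary 5** (Covariate shift, and the circuit)**.**

*(a) Let $q'$ be any positive density on $\Omega$, and let $w'$ balance $q'$ to the original masses $m$. Then Theorem 4 holds with $\int(q-q')^2/q'$ in place of $\chi^2$.*

*(b) For uniform $q$ and equal masses, $\|L_B^\dagger(e_i-e_j)\|_2\le2DK\gamma_{ij}$ for all $i\ne j$.*

The norm in (b) is the quantity $\widetilde R_{ij}^{1/2}$ of Anonymous (2026). So the cancellation of a vanishing margin observed there holds in this setting for every current, wherever it is injected.

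### 4.2 IN THE PLANE THE LIMIT IS LOGARITHMIC

**Theorem 6** (Planar speed limit)**.** *Let $q$ be uniform on a planar convex body. Suppose $m_{\min}>0$ and $|m_j'/m_j-1|\le\eta<1$ for all $j$. Then for every $k$ and every $\tau\in(0,1]$,*
$$\boxed{d_{\rm H}(\mathcal C_k,\mathcal C_k')\le\frac{1+2\tau}{4}\,D\,\log\frac1{1-\eta}\;\log\frac{72}{\tau^4(1-\eta)\,m_k}.}$$

The bound depends on the mass of the cell in question, and on neither the number nor the masses of the others.

To see what is special about the plane, project each cell onto a line. Its profile is piecewise affine, with convex kinks at its two ends and concave kinks in between. The profiles add up to the profile of $\Omega$, which does not move. Hence the end of a cell can move only if concave kinks of other cells move with it and cancel it. Testing this cancellation against an exponential of the velocity gives the logarithm.

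## 5 EXTREMAL PARTITIONS

A *cutting scheme* is a binary tree with $K$ leaves and a unit vector $\nu_v$ at each internal node $v$. Given positive leaf masses, start from $\Omega$. Cut the piece at $v$ by the hyperplane normal to $\nu_v$ that gives each subtree its total mass, with the right subtree on the side to which $\nu_v$ points. A change of masses translates the cuts without rotating them.

**Lemma 7** (Cutting schemes are limits of balanced partitions; essentially known)**.** *Let $q$ be bounded above and away from zero on a convex body. For each scheme there are prototypes $\mu^\rho_k$, independent of the masses, whose balanced cells converge to the pieces of the scheme as $\rho\downarrow0$, for every positive mass vector. The cells of two sibling leaves eventually share a facet, and its hyperplane converges to their cut.*

It therefore suffices to build schemes in which the cut between two siblings moves far. To *slice* a piece of mass $n/K$ will mean to divide it by parallel cuts into $n$ cells, which share any change of its mass equally.

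### 5.1 IS THE PLANAR CONSTANT ATTAINED?

**Proposition 8** (The inchworm)**.** $A_K([0,1]^2)\ge(\frac14-o(1))\log K$.

Nested triangles stand on one side of the square. Each is attached to its predecessor at a base vertex, alternately the right and the left one. Expanding and contracting them alternately makes the innermost triangle crawl along the side, and all the steps add up.

### 5.2 WHAT DOES A THIRD DIMENSION ALLOW?

**Proposition 9** (The squeezed tube)**.** *Let $\Omega=[0,1]^d$ with $d\ge3$, and let $K\ge256$. For $0<\eta\le4/\sqrt K$,*
$$\Lambda_K(\eta)\ge\eta\sqrt K/800 .$$
*The two cells at the displaced interface keep their quotas.*

A tapered tube of width about $K^{-1/2}$ holds two cells. One of its walls is a cut between two large groups of cells, which the shift moves by about $\eta$. This changes the taper by about $\eta\sqrt K$, and the interface inside the tube slides by a comparable distance.

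### 5.3 IS LOG-CONCAVITY NEEDED?

**Proposition 10** (A checkerboard)**.** *For $K\ge10$ there are a density on $[0,1]^2$ with values in $\{\frac12,\frac32\}$ and an equal-mass cutting scheme in which a relative change of at most $8/K$ in the quotas moves a cut between siblings by $1/3$.*

## 6 DISCUSSION, LIMITATIONS AND CONCLUSION

**How much nonlocality can cost.** Remote cells can amplify a shift, but for log-concave data the factor is bounded in terms of the masses and the spread of the data alone. On a convex body of dimension at least three, $K^{-1/2}$ is the exact order of the smallest relative shift that can move a boundary by a fixed small distance. In the plane such a shift must have order at least $1/\log K$.

**What remains open.** We do not determine the leading constant for $d\ge3$, or whether the planar law extends to all log-concave densities. The extremal examples use clustered prototypes and say nothing about typical trained ones. Prototype drift and finite samples are not covered.

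## A PROOFS

### A.1 THEOREM 4

*No cell vanishes under extrapolation.* Put $f_k=m_k'/m_k-1$, so that $|f_k|\le\chi/\sqrt{m_{\min}}\le\delta/2$. For either sign, set
$$w^\pm=w\pm(w'-w)/\delta,\qquad t_k=\pm f_k/\delta\in[-\tfrac12,\tfrac12].$$
By Lemma 1(b), the function $s\mapsto\log M_k(w+s(w'-w))$ is concave. Outside $(0,1)$ it lies below the line through its values at $0$ and $1$. Therefore
$$M_k(w^\pm)\le m_k(1+f_k)^{\pm1/\delta}\le\frac{m_k}{1-t_k}\le m_k(1+t_k+2t_k^2).$$
The middle step uses $(1+f)^{1/\delta}\le e^{f/\delta}$ for the plus sign, and Bernoulli's inequality $(1+f)^{1/\delta}\ge1+f/\delta$ for the minus sign.

The masses $M_k(w^\pm)$ sum to one. Also $\sum_km_kt_k=0$ and $\sum_km_kt_k^2=\chi^2/\delta^2\le m_{\min}/4$. Summing the last display over $k\ne i$ gives
$$M_i(w^\pm)\ge m_i(1+t_i+2t_i^2)-\tfrac12m_{\min}\ge\tfrac38m_{\min},\tag{2}$$
since $1+t+2t^2\ge7/8$.

*Part (i).* Let $[a,b]$ be the interval defining $D_{ij}$. Let $\tilde w$ be $w$ or $w^+$, and put $s=s_{ij}(\tilde w)$. For $\varepsilon>0$ we have $p_i\le e^{-F_{ij}/\varepsilon}$, so
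$$\tfrac38m_{\min}\le M_i(\tilde w)\le\tfrac18m_{\min}+e^{\gamma_{ij}(s-a)/\varepsilon}.$$
Thus $s\ge a-(\varepsilon/\gamma_{ij})\log(4/m_{\min})$. This also holds for $\varepsilon=0$, because $s<a$ would force $M_i(\tilde w)\le m_{\min}/8$. Cell $j$ gives $s\le b+(\varepsilon/\gamma_{ij})\log(4/m_{\min})$ in the same way. Since $s_{ij}$ is affine, $\Delta_{ij}=\delta\,(s_{ij}(w^+)-s_{ij}(w))$, and (i) follows.

*Part (ii).* By (2) we can choose $o_k^\pm\in\mathcal C_k(w^\pm)$. The set $\{(x,w):x\in\mathcal C_k(w)\}$ is convex, and
$$w'=(1-\delta)w+\delta w^+,\qquad w=\frac{w'+\delta w^-}{1+\delta}.$$
Hence $(1-\delta)\mathcal C_k+\delta o_k^+\subset\mathcal C_k'$ and $(\mathcal C_k'+\delta o_k^-)/(1+\delta)\subset\mathcal C_k$. Each of these homotheties moves points of $\Omega$ by at most $\delta D$. □

### A.2 COROLLARY 5

(a) With $p_k$ evaluated at $w'$, we have $m_k'=\int p_kq$ and $m_k=\int p_kq'$. Cauchy–Schwarz gives $(m_k'-m_k)^2/m_k\le\int p_k(q-q')^2/q'$. Now sum over $k$.

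(b) For $b\perp\mathbf 1$, apply Theorem 4(i) to $w'=w+tL_B^\dagger b$. Then $\chi=t\sqrt K\|b\|_2+o(t)$. Letting $t\downarrow0$ gives $|(e_i-e_j)^\top L_B^\dagger b|\le2DK\gamma_{ij}\|b\|_2$. □

### A.3 THEOREM 6

*Reductions.* We may assume that $\Omega$ is a polygon. Indeed, keep $w,w'$ fixed and approximate $\Omega$ by inscribed polygons. The cells have non-empty interior, so they and their masses converge, and the claimed bound is continuous in $\eta$ and $m_k$.

The Hausdorff distance between convex bodies is the largest difference of their support functions over unit vectors $e$. By continuity it suffices to treat $e$ that is normal to no side of $\Omega$ and to no line $\{F_{ij}=0\}$. In this proof $x$ denotes the coordinate along $e$, translated and rescaled so that $\Omega$ projects onto $[-\frac12,\frac12]$. The scale factor is at most $D$.

Let $[x_k^-,x_k^+]$ be the projection of $\mathcal C_k$, and let $W_k$ be the marginal of $q\mathbf 1_{\mathcal C_k}$ in $x$. Then $W_k$ is continuous on $\mathbb R$, piecewise affine, and concave on its support, with $\int W_k=m_k$. The sum $W=\sum_kW_k$ does not depend on $w$. We must bound the change of $x_k^+$.

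*Step 1: a conservation law at the vertices.* Take two non-parallel lines among the sides of $\Omega$ and the lines $\{F_{ij}=0\}$. The abscissa of their intersection is an affine function of $w$. Let $\mathcal V$ be the finite set of these functions. Call $w$ *generic* if all masses are positive and distinct members of $\mathcal V$ take distinct values at $w$. The second condition excludes finitely many hyperplanes.

Near a generic $w$, the distribution $W_k''$ consists of atoms of weights $J_{k,a}$ at the points $a(w)$, $a\in\mathcal V$. Writing $a$ for $a(w)$, we have
$$\sum_aJ_{k,a}\,g(a)=\int W_k\,g''\qquad\text{for all }g\in C^2.\tag{3}$$
The weights are jumps of slope, so they take finitely many values. Taking $g$ in (3) to be a bump around one point $a$ shows that they are continuous in $w$. They are therefore locally constant. They vanish outside $[x_k^-,x_k^+]$, and by concavity $J_{k,a}\le0$ for $x_k^-<a<x_k^+$.

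Fix a generic $w$ and a direction $\dot w$ for which $\dot m_k=f_km_k$ with all $|f_k|\le1$. Let $u_a$ be the derivative of $a$ along $\dot w$. Differentiating (3) for $g=x$ and $g=x^2/2$ gives $\sum_aJ_{k,a}u_a=0$ and $\sum_aJ_{k,a}\,a\,u_a=f_km_k$. So for every affine function $\psi$,
$$\sum_aJ_{k,a}\,\psi(a)\,u_a=\int W_k\,f_k\psi'.\tag{4}$$
The totals $J_a=\sum_kJ_{k,a}$ are the weights of $W''$, whose atoms do not move. Hence
$$u_a=0\quad\text{whenever }J_a\ne0.\tag{5}$$

*Step 2: the test function.* Put $\lambda_0=(1+\tau)/4$ and $\lambda=(1+2\tau)/4$. For $|x|\le\frac12$ define
$$\varphi(x)=-\lambda_0\log\Big(1-\frac{|x|}{2\lambda_0}\Big)-\frac{|x|}2,\qquad\Theta(x,u)=\lambda\,e^{(u-\varphi(x))/\lambda}.$$
The function $\varphi$ is $C^2$, with $|\varphi'|+\frac12=\lambda_0/(2\lambda_0-|x|)$. It satisfies
$$\big(|\varphi'|+\tfrac12\big)^2=\lambda_0\varphi'',\qquad\tfrac12\le\varphi''\le\frac2{\tau^2},\qquad0\le\varphi\le\lambda\log\frac2\tau.\tag{6}$$
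By convexity of the exponential, for every number $y>0$,
$$\Theta(x,u)\ge yu-y\varphi(x)-\lambda(y\log y-y),\tag{7}$$
with equality when $y=e^{(u-\varphi(x))/\lambda}$.

*Step 3: one cell.* Let $\psi_k$ be the affine function with
$$\psi_k(x_k^\pm)=\exp\big((\dot x_k^\pm-\varphi(x_k^\pm))/\lambda\big).$$
It is positive on $[x_k^-,x_k^+]$. On that interval put $G_k=\psi_k\varphi+\lambda(\psi_k\log\psi_k-\psi_k)$.

Apply (7) at each $(a,u_a)$ with $y=\psi_k(a)$. Equality holds at the two ends, and the other weights are non-positive. With (3) and (4) this gives
$$\sum_aJ_{k,a}\Theta(a,u_a)\le\sum_aJ_{k,a}\big(\psi_k(a)u_a-G_k(a)\big)=-\int W_k\,(G_k''-f_k\psi_k').$$
Minimising a quadratic in $\psi_k'$ and then using (6),
$$\begin{aligned}G_k''-f_k\psi_k'&=\psi_k\varphi''+(2\varphi'-f_k)\psi_k'+\lambda\frac{(\psi_k')^2}{\psi_k}\\&\ge\psi_k\Big(\varphi''-\frac{(|\varphi'|+\frac12)^2}{\lambda}\Big)=\psi_k\varphi''\,\frac{\tau}{1+2\tau}\ \ge\ \frac\tau6\,\psi_k .\end{aligned}$$
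Therefore
$$\sum_aJ_{k,a}\Theta(a,u_a)\le-\frac\tau6\int W_k\psi_k.\tag{8}$$

*Step 4: all cells.* Sum (8) over $k$. By (5), (3) and (6), the left side becomes
$$\sum_aJ_a\Theta(a,0)=\int W\Big(\frac{(\varphi')^2}\lambda-\varphi''\Big)e^{-\varphi/\lambda}\ge-\frac2{\tau^2}.$$
Hence $\sum_k\int W_k\psi_k\le12/\tau^3$, and every term of this sum is positive.

The mean of a concave density on an interval lies in the middle third of that interval. Since $\psi_k$ is affine and positive, $\int W_k\psi_k\ge m_k\psi_k(x_k^+)/3$. So $\psi_k(x_k^+)\le36/(\tau^3m_k)$, and
$$\dot x_k^+=\varphi(x_k^+)+\lambda\log\psi_k(x_k^+)\le\lambda\log\frac{72}{\tau^4m_k}.$$
Replacing $\dot w$ by $-\dot w$ and rescaling, we obtain at every generic $w$, in every direction,
$$|\dot x_k^+|\le\lambda\log\Big(\frac{72}{\tau^4m_k}\Big)\max_j\frac{|\dot m_j|}{m_j}.\tag{9}$$

*Step 5: finite shifts.* The function $x_k^+$ is concave in $w$, because $\{(z,w):z\in\mathcal C_k(w)\}$ is convex. By Lemma 1(a) it is therefore a locally Lipschitz function of the masses, and (9) holds outside a null set of masses. Integrate (9) along almost every small translate of the segment $m(t)=m+t(m'-m)$, and pass to the limit.

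On this segment $m_k(t)\ge(1-\eta)m_k$ and $|\dot m_j|/m_j(t)\le\eta/(1-t\eta)$. The last expression integrates over $[0,1]$ to $\log\frac1{1-\eta}$. Undoing the rescaling proves the theorem. □

### A.4 LEMMA 7

Set $\mu_k^\rho=\sum_v\pm\rho^{\operatorname{depth}(v)}\nu_v$. The sum runs over the ancestors $v$ of leaf $k$, with the plus sign when $k$ lies in the right subtree of $v$. If $k$ and $l$ lie in the left and right subtrees of $v$, then
$$\mu_l^\rho-\mu_k^\rho=2\rho^{\operatorname{depth}(v)}(\nu_v+O(\rho)).$$
So the prototypes are distinct for small $\rho$, and $\nu_{kl}\to\nu_v$.

Fix the masses. By Blaschke's selection theorem, every sequence $\rho\to0$ has a subsequence along which the cells converge in Hausdorff distance to convex bodies $Q_k$. These cover $\Omega$ and have the prescribed masses. For $k,l,v$ as above,
$$\max_{Q_k}\langle\nu_v,\cdot\rangle\le\min_{Q_l}\langle\nu_v,\cdot\rangle .$$
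Hence one hyperplane normal to $\nu_v$ separates all the left leaves of $v$ from all its right leaves. Descending from the root, the masses force it to be the cut of the scheme. The limit is thus unique, and the whole family converges.

For siblings $i,j$, the offset $s_{ij}$ lies between the maximum of $\langle\nu_{ij},\cdot\rangle$ on one cell and its minimum on the other. It therefore converges to the position of the cut. Take a small ball in $\Omega$ centred at a relative interior point of the cut, at positive distance from the other limit cells. For small $\rho$ this ball is covered by cells $i$ and $j$ and is crossed by their hyperplane, so they share a facet. □

### A.5 PROPOSITION 8

*The scheme.* Fix $\beta\in(0,1)$ and let $K$ be large. Define integers by $n_N=2$ and $n_{k-1}=\lceil(1+\beta)n_k\rceil$, where $N$ is the largest even number for which $n_0\le K/4$. Since $n_{k-1}+1/\beta\le(1+\beta)(n_k+1/\beta)$, we have
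$$N\ge\beta^{-1}\log K-O_\beta(1).$$
Choose lengths $1>\ell_0>\dots>\ell_N>1/(1+\beta)$.

Cut from the square the triangle $T_0$ with vertices $(0,0)$, $(\ell_0,0)$ and $(0,2n_0/(K\ell_0))$. Its height is less than $1$. Given $T_k$, cut off a corner triangle $T_{k+1}$ with horizontal base $\ell_{k+1}$ and area $n_{k+1}/K$. Use the right base vertex of $T_k$ when $k$ is even, and the left one when $k$ is odd.

The other side of $T_{k+1}$ at that vertex is the fraction $(n_{k+1}/n_k)(\ell_k/\ell_{k+1})<1$ of the corresponding side of $T_k$. So every cut crosses the interiors of two sides, and this persists under small changes of the areas.

Bisect $T_N$ by a vertical line. Slice the convex pieces $[0,1]^2\setminus T_0$ and $T_k\setminus T_{k+1}$.

*The shift.* Put $\alpha=\beta/(2+\beta)$, and multiply the area of $T_k$ by $1+(-1)^k\alpha\eta$. The relative change of $T_k\setminus T_{k+1}$ has absolute value
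$$\alpha\eta\,\frac{n_k+n_{k+1}}{n_k-n_{k+1}}\le\alpha\eta\,\frac{2+\beta}\beta=\eta .$$
The relative changes of $T_N$ and $[0,1]^2\setminus T_0$ are at most $\alpha\eta$. The shift is therefore admissible.

*The displacement.* Each new triangle has sides parallel to the old one, so its base is $\ell_k'=\ell_k\sqrt{1+(-1)^k\alpha\eta}$. Consecutive triangles still share the prescribed vertex. The left base vertex of the new $T_N$ thus has abscissa $\sum_{k<N}(-1)^k\ell_k'$, and it has moved by
$$\frac{\alpha\eta}2\sum_{k<N}\ell_k+O_K(\eta^2).$$
Relative to that vertex, the vertical bisector moves by at most $\alpha\eta/2$. Apply Lemma 7 for each small $\eta$, and then let $\eta\downarrow0$:
$$A_K([0,1]^2)\ge\frac\alpha2\Big(\frac N{1+\beta}-1\Big)\ge\frac{\log K}{2(2+\beta)(1+\beta)}-O_\beta(1).$$
Since $\beta$ is arbitrary, the proposition follows. □

### A.6 PROPOSITION 9

Put $r=K^{-1/2}\le1/16$. For $\sigma\in[1,3]$, the first cut produces
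$$P_\sigma=\{x\in[0,1]^d:x_1-x_2\le r(\sigma+x_3)\}.$$
Its volume $v(\sigma)$ lies in $[\frac12,\frac34]$, and
$$v'(\sigma)=r\int_0^1\big(1-r(\sigma+z)\big)\,dz\in[\tfrac34r,\,r].$$
Since $\frac34r\ge1/K$, some $\sigma_0\in[1,2]$ makes $Kv(\sigma_0)$ an integer.

Define $\zeta=\zeta(\sigma)\in[2,4]$ by $\zeta-1/\zeta=\sigma+\frac12$, so that $d\zeta/d\sigma\ge\frac45$. The second cut produces the tube $T_\sigma=P_\sigma\cap\{x_2\le2r/\zeta\}$. Its section at height $x_3$ has measure
$$\int_0^{2r/\zeta}\big(x_2+r(\sigma+x_3)\big)\,dx_2=\frac2K\Big(1+\frac{x_3-\frac12}\zeta\Big).$$
So the tube has volume $2/K$ for every $\sigma$.

The third cut bisects the tube at $x_3=\frac12+\sqrt{\zeta^2+\frac14}-\zeta$. This position decreases with $\sigma$ at rate at least
$$\frac45\Big(1-\frac8{\sqrt{65}}\Big)>\frac1{200}.$$

At $\sigma_0$, slice $P_{\sigma_0}\setminus T_{\sigma_0}$ and $[0,1]^d\setminus P_{\sigma_0}$. Both have volume at least $\frac14$. Now increase $\sigma$ by $\eta/(4r)\le1$. These two volumes change by at most $\eta/4$, and the two cells of the tube keep their masses. The shift is therefore admissible, and the third cut moves by at least $\eta/(800r)$. Lemma 7 finishes the proof. □

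### A.7 PROPOSITION 10

Let $a=\lfloor K/2\rfloor/K$ and, almost everywhere,
$$q=1+\tfrac12\operatorname{sign}(\tfrac12-x_1)\operatorname{sign}(a-x_2).$$
The marginal in $x_2$ is uniform. Cut out the slab $a-2/K\le x_2\le a$ and bisect its mass by a vertical line, which lies at $x_1=1/3$. Slice the parts above and below the slab. Each has mass at least $\frac14$.

Transfer a quota of $2/K$ from the upper part to the lower one. The slab becomes $a\le x_2\le a+2/K$, and its bisector lies at $x_1=2/3$. □

### A.8 THEOREM 3

*The line.* The $j$-th breakpoint moves by $D\,|\sum_{k\le j}(m_k'-m_k)|$. The maximum of this over admissible shifts is $D\eta\min(j,K-j)/K$. Hence $A_K=D\lfloor K/2\rfloor/K$.

*Upper bounds.* For equal masses $\chi\le\eta$. For small $\eta$, Theorem 4 then gives $d_{\rm H}\le2D\sqrt K\eta$ in every dimension. In the plane, Theorem 6 with $\tau=1/\log K$ bounds the Hausdorff amplification by $\frac D4(\log K+O(\log\log K))$. By (1), both bounds apply to $A_K$.

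*Lower bounds.* Fix a rectangular box $R$ in the interior of $\Omega$. Cut successively along its $2d$ faces, moving each cut slightly so that the discarded piece has mass a multiple of $1/K$. The remaining box $R_K$ tends to $R$ and has mass $K'/K$, where $K'=(|R|/|\Omega|+o(1))K$. Slice the discarded pieces and leave their quotas fixed.

Inside $R_K$, use the affine image of the scheme of Proposition 8 or 9 with $K'$ cells. The displaced cut in those schemes is normal to a coordinate axis, so its displacement is multiplied by the corresponding side length of $R_K$.

For $d\ge3$, Lemma 7 gives $A_K(\Omega)\ge c_\Omega\sqrt K$ for large $K$, with $c_\Omega>0$. For $d=2$, choose a thin rectangle $R$ whose relevant side is as close to $D$ as desired. Since $\log K'=\log K-O_R(1)$, we obtain $\liminf_K A_K(\Omega)/\log K\ge D/4$. By (1), these lower bounds also hold for the Hausdorff distance. □
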